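# ALL-AT-ONCE PRECONDITIONING WITH APPROXIMATE TIME EVOLUTIONS: NESTED VERSUS SEPARATED CONTROL AND OBSERVATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** All-at-once preconditioners for optimal control replace the state and adjoint evolutions by cheap approximations. We study how accurate these must be as the regularization parameter $\beta$ tends to zero. The model is tracking control of the heat equation on the unit cube, before discretization, and the preconditioner is the optimality system of the approximate evolution. If one of the control and observation regions lies inside the other with a margin, a fixed accuracy keeps the spectrum clustered for all $\beta$. If neither lies in the closure of the other, accuracy of order $\sqrt\beta$ is necessary and sufficient against general errors. The main result concerns regions at positive distance in dimension $d\ge2$, either finite unions of boxes or open sets whose gap has no slab component. There, a smooth time-dependent reaction term of size $\beta^{c}$ can produce a condition number of order at least $\beta^{-c}$ in every norm, for some $c>0$. A generic fixed term gives such growth along a sequence of values of $\beta$. By contrast, the stationary planar problem with separated unions of rectangles tolerates all reaction terms of inverse polylogarithmic size.

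**AMS subject classifications.** Primary 65F08, 65N22, 49M41. Secondary 35K05, 35J92

**Key words.** PDE-constrained optimization, Saddle point systems, Preconditioning, Approximate time evolution, Limiting Carleman weights

## 1. Introduction

The optimal control of a time-dependent PDE leads to a saddle point system that couples a forward and a backward evolution. Stoll and Wathen [16] proposed to solve this system all at once, with a preconditioner in which both evolutions are carried out only approximately. Their formulation allows an observation region $\Omega_1$ and a control region $\Omega_2$, and their experiments, with control on the whole domain, show that a rough approximation works well. The aim of this paper is to find out how far this principle reaches when both regions are proper subsets and $\beta$ is small.

Preconditioners that are robust in $\beta$ are known for full observation [12], for limited observation with distributed control [1, 10], and for certain elliptic problems with local control [5]. For severely ill-posed problems there are iteration bounds that grow like a power of $|\log\beta|$ [11]. Approximate state solves also appear in [3]. Eigenvalue bounds for preconditioners with a perturbed constraint block are given in [2, 15], in terms of matrix quantities rather than the position of the regions.

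To isolate the effect of the approximate evolution, we keep every other part of the system exact. We prove three results for the unit cube.

* For nested regions a fixed accuracy suffices. For non-nested regions the threshold against general errors is of order $\sqrt\beta$ (Theorem 4.1).
* The error that attains this threshold jumps from one region to the other, and local errors can be far less harmful. The stationary planar problem with separated unions of rectangles tolerates reaction terms of size $c|\log\beta|^{-8}$ (Theorem 3.1).
* Time dependence removes this protection. For the heat equation in $d\ge2$ and *any* separated finite unions of boxes, smooth time-dependent reaction terms as small as a power of $\beta$ can destroy the preconditioner. The same holds for all separated open sets whose gap has no slab component (Theorem 4.2).

The last statement is the main result. Its proof shows that tolerance to local errors would force the gap between the regions to carry a limiting Carleman weight, a notion from the theory of the Calderón problem [4, 8]. For the heat operator, a time-independent weight of this kind must be affine, so the gap must be a slab. Slabs then fail because of a layer at the final time. We borrow the Gaussian solutions behind Hörmander's bracket condition [6], and the comparison of diagonal perturbations with cycle products, for which see Rump [14].

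Section 2 sets up the problem and Section 3 treats the stationary case. Section 4 presents the time-dependent results. Section 5 contains the eigenvalue analysis that proves the main theorem.

## 2. The problem and the preconditioner

Let $\Omega=(0,1)^d$ and $Q=\Omega\times(0,T)$. Let $\Omega_1,\Omega_2\subset\Omega$ be nonempty open sets with indicator functions $\chi_1,\chi_2$. We minimize

$$\tfrac12\|\chi_1(y-\bar y)\|^2+\tfrac\beta2\|u\|^2\quad\text{subject to}\quad \mathcal Ky:=y_t-\Delta y=\chi_2u,\tag{2.1}$$

with zero initial and boundary values and $0<\beta\le1$. This is the functional $J_2$ of [16]. Unmarked norms are $L^2$ norms. The operator $\mathcal K$ maps

$$Y=\{y\in H^1(0,T;L^2)\cap L^2(0,T;H^2\cap H^1_0):y(0)=0\}$$

isomorphically onto $L^2(Q)$. The optimality system for $(y,u,p)\in Y\times L^2\times L^2$ and the preconditioner are

$$\mathcal A=\begin{bmatrix}\chi_1&0&-\mathcal K^T\\0&\beta I&\chi_2\\-\mathcal K&\chi_2&0\end{bmatrix},\qquad
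\mathcal P=\begin{bmatrix}\chi_1&0&-\hat{\mathcal K}^T\\0&\beta I&\chi_2\\-\hat{\mathcal K}&\chi_2&0\end{bmatrix},\tag{2.2}$$

where $\hat{\mathcal K}=\mathcal K+E$ with a real operator $E$. Transposes are extended bilinearly to complex functions. We say that $E$ has *size* $\epsilon$ if

$$\|Ey\|\le\epsilon\|\mathcal Ky\|\quad\text{and}\quad\|\mathcal K^{-1}Ey\|\le\epsilon\|y\|\qquad(y\in Y).$$

Multiplication by a function $q$, that is, a reaction term, has size $C\|q\|_\infty$.

We measure the quality of $\mathcal P$ by

$$\mu_\beta(E)=\text{spectral radius of }I-\mathcal A^{-1}\mathcal P .\tag{2.3}$$

Note that $\mu_\beta(\lambda E)=|\lambda|\mu_\beta(E)$. If $\mu_\beta\le\frac12$, the spectrum of $\mathcal P^{-1}\mathcal A$ lies in the disc $|1-1/z|\le\frac12$. Conversely, $\mathcal A$ and $\mathcal P$ agree on vectors $(0,u,0)$, so $1$ is an eigenvalue. Hence the condition number of $\mathcal P^{-1}\mathcal A$ is at least $\mu_\beta-1$ in every equivalent norm, however that norm depends on $\beta$.

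Put $\mathcal A_w=(1-w)\mathcal A+w\mathcal P$ for $w\in\mathbb C$. Then $1/\mu_\beta$ is the smallest $|w|$ for which $\mathcal A_w$ is singular. We write

$$\sigma=\beta^{-1/2},\qquad\Lambda=\log\sigma,\qquad S_w=\chi_1(\mathcal K+wE)^{-1}\chi_2,\qquad S=S_0 .$$

When $\mathcal K+wE$ is invertible, elimination of $y$ and $p$ shows that

$$\mathcal A_w\text{ is invertible}\iff I+\sigma^2S_w^TS_w\text{ is invertible}.\tag{2.4}$$

Boxes are open and parallel to the axes. The *images* of a point or set are its images under the group generated by reflections in the planes $x_j\in\mathbb Z$. Constants $c,C>0$ do not depend on $\beta$.

## 3. The stationary case

We first consider the time-independent problem, with $\mathcal K=-\Delta$ and $Y=H^2\cap H_0^1(\Omega)$. It shows that separation of the regions does not by itself make the preconditioner sensitive to local errors.

**Theorem 3.1.** *Let $d=2$, and let $\Omega_1,\Omega_2$ be finite unions of rectangles at positive distance. For the stationary problem, all small $\beta$ and all real $q\in L^\infty(\Omega)$,*

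$$\mu_\beta(q)\le C|\log\beta|^8\|q\|_\infty .$$

*Proof.* Let $\mathcal A_w$ be singular and put $a=|w|\|q\|_\infty$. Since $\mathcal P-\mathcal A$ is compact, there is a null vector. After rescaling $p$, it satisfies

$$-\Delta y+\sigma\chi_2p=-wqy,\qquad-\Delta p-\sigma\chi_1y=-wqp .\tag{3.1}$$

We extend $y,p$ oddly, and the coefficients evenly, to the torus $\mathbb R^2/2\mathbb Z^2$.

Move each side of each rectangle of $\Omega_i$ inwards by $r=\Lambda^{-2}$. Let $K_i$ be the union of the resulting closed rectangles and their images. Let $\omega$ be continuous, equal to $-\frac12$ on $K_1$ and $\frac12$ on $K_2$, and harmonic elsewhere. Beurling's projection theorem [13] bounds the deviation of $\omega$ from its value on $K_i$ by $C\operatorname{dist}(\cdot,K_i)^{1/2}$. Thus $\sigma^{\omega}$ is comparable to $\sigma^{-1/2}$ on $\Omega_1$ and to $\sigma^{1/2}$ on $\Omega_2$.

Set $N=\|\sigma^{-\omega}y\|+\|\sigma^{\omega}p\|$. Testing (3.1) with $\bar p$ and $\bar y$ and subtracting real parts gives

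$$\sigma\|\chi_2p\|^2+\sigma\|\chi_1y\|^2\le aN^2.\tag{3.2}$$

For smooth real $\Phi$, integration by parts gives $\int(\Delta\Phi)e^\Phi|v|^2\le4\int e^\Phi|\bar\partial v|^2$, and the same holds with $\partial$. The function $-\omega$ is subharmonic off $K_1$. Take $\Phi=-2\Lambda\omega+\Phi_0$, where $\Phi_0$ is a fixed smooth function with $\Delta\Phi_0=1$ outside a disc in $K_1$. Mollifying $\omega$ and using $\Delta=4\bar\partial\partial$, we obtain

$$\|\sigma^{-\omega}v\|\le C\|\sigma^{-\omega}\Delta v\|\qquad\text{for }v\in H^2\text{ vanishing near }K_1 .$$

Apply this to $\eta y$, where the cutoff $\eta$ vanishes within $r/3$ of $K_1$ and equals $1$ beyond $2r/3$. Caccioppoli's inequality gives $\|[\Delta,\eta]y\|\le C(r^{-2}\|\chi_1y\|+\|\chi_1\Delta y\|)$. Hence

$$\|\sigma^{-\omega}y\|\le C\big(aN+\sigma^{1/2}\|\chi_2p\|+\Lambda^4\sigma^{1/2}\|\chi_1y\|\big).$$

Since $\omega$ is subharmonic off $K_2$, the analogous bound holds for $\|\sigma^\omega p\|$. With (3.2) we get $N\le C(a+\Lambda^4\sqrt a)N$, and so $a\ge c\Lambda^{-8}$. ∎

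The proof works because one weight serves the state equation and its reciprocal serves the adjoint equation.

## 4. Preconditioning for time-dependent problems

### 4.1. A sum of squares

We return to the heat equation. Define

$$B_1=\chi_1\mathcal K^{-1},\quad B_2=\mathcal K^{-1}\chi_2,\quad U=(I+\sigma^2S^TS)^{1/2},\quad V=(I+\sigma^2SS^T)^{1/2}.$$

Applying the orthogonal operator $\begin{bmatrix}U^{-1}&\sigma U^{-1}S^T\\-\sigma V^{-1}S&V^{-1}\end{bmatrix}$ to $\begin{bmatrix}I\\\sigma S_w\end{bmatrix}U^{-1}$ gives

$$U^{-1}(I+\sigma^2S_w^TS_w)U^{-1}=(I+Z_1)^T(I+Z_1)+Z_2^TZ_2,\tag{4.1}$$

where

$$Z_1=\sigma^2U^{-1}S^T(S_w-S)U^{-1},\qquad Z_2=\sigma V^{-1}(S_w-S)U^{-1}.$$

When $S_w-S$ is of trace class, let $\mathsf D(w)$ be the Fredholm determinant of (4.1). Then $\mathsf D(0)=1$, and by (2.4) each zero $w$ of $\mathsf D$ gives $\mu_\beta\ge1/|w|$. We write $(a\otimes b)u=(b,u)a$.

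### 4.2. Nested and non-nested regions

We call the regions *nested* if $\operatorname{dist}(\Omega_1,\Omega\setminus\Omega_2)>0$ or $\operatorname{dist}(\Omega_2,\Omega\setminus\Omega_1)>0$. This includes $\Omega_2=\Omega$, the setting of the experiments in [16].

**Theorem 4.1.**

*(a) If the regions are nested, then $\mu_\beta(E)\le C\epsilon$ for every $E$ of size $\epsilon$.*

*(b) For arbitrary regions, $\mu_\beta(E)\le C\epsilon\beta^{-1/2}$ for every $E$ of size $\epsilon$.*

*(c) If neither region lies in the closure of the other, there is a fixed causal $E$ of rank one with $\mu_\beta(E)\ge c\beta^{-1/2}$.*

*Proof.* (a) Suppose $\Omega_1$ is the inner region. Choose a smooth $\eta(x)$ equal to $1$ on $\Omega_1$ and to $0$ near $\Omega\setminus\Omega_2$. Then $\Theta=\mathcal K\eta\mathcal K^{-1}$ is bounded on $L^2(Q)$ and $B_1=S\Theta$. A Neumann series gives $S_w=S(I+M)$ with $\|M\|\le\frac14$ for $|w|\le c/\epsilon$. Therefore

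$$I+\sigma^2S_w^TS_w=(I+M)^T\big[(I+M)^{-T}(I+M)^{-1}+\sigma^2S^TS\big](I+M).$$

The bracket has real part at least $\frac29$, so it is invertible.

If $\Omega_2$ is the inner region, the same construction for the backward equation gives $S_w=(I+M)S$ with $\|M\|\le\frac14$. Then $I+\sigma^2S_w^TS_w$ has real part at least $1$.

(b) For $|w|\le c/(\sigma\epsilon)$ we have $\sigma\|S_w-S\|\le\frac12$. Then $\begin{bmatrix}I&\sigma S_w^T\\-\sigma S_w&I\end{bmatrix}$ has real part at least $\frac12$, so its Schur complement is invertible.

(c) Choose nonzero real test functions $v$ on $(\Omega_2\setminus\overline\Omega_1)\times(0,T/2)$ and $v^*$ on $(\Omega_1\setminus\overline\Omega_2)\times(T/2,T)$. Put $E=v^*\otimes v$. By causality $E\mathcal K^{-1}E=0$. So $Z_i=-w\,g_i\otimes g$ with real vectors $g_1$, $g=U^{-1}B_2^Tv$ and $g_2=\sigma V^{-1}B_1v^*$. From (4.1),

$$\mathsf D(w)=\big(1-w(g_1,g)\big)^2+w^2\|g_2\|^2\|g\|^2 ,$$

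and hence $\mu_\beta\ge\|g_2\|\|g\|$. The control $u=\mathcal Kv$ has $Su=0$, so $Uu=u$ and $(g,u)=\|v\|^2$. Thus $\|g\|\ge c$. In the same way $\|g_2\|\ge c\sigma$. ∎

### 4.3. Separated regions

From now on

$$\ell=\operatorname{dist}(\Omega_1,\Omega_2)>0,\qquad\Omega_0=\Omega\setminus(\overline\Omega_1\cup\overline\Omega_2).$$

We call $\Omega_0$ the *gap*. A *slab* is a set $\{x\in\Omega:\alpha<x_j<\alpha'\}$.

**Theorem 4.2.** *Let $d\ge2$ and $\ell>0$. Assume that $\Omega_1$ is a finite union of boxes, or that no component of $\Omega_0$ is a slab. Then there is $\theta>0$ with the following property. For every $k$ and all $\beta<\beta_0(k)$ there is a real $q_\beta\in C_c^\infty(\Omega_0\times(0,T))$ with*

$$\|q_\beta\|_{C^k}\le1\qquad\text{and}\qquad\mu_\beta(q_\beta)>\beta^{-\theta}.$$

*Moreover, for every real $q_0$ with $\|q_0\|_{L^\infty(Q)}\le1$, we have $\mu_\beta(q_0+\lambda q_\beta)>\beta^{-\theta}$ for all $\lambda\in[-1,1]$ outside a set of measure at most $\beta^\theta$.*

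The approximate evolution $\partial_t-\Delta+\beta^{\theta/2}q_\beta$ therefore gives a condition number of at least $\beta^{-\theta/2}-1$. The last assertion of the theorem shows that failure is typical.

**Corollary 4.3.** *Under the same assumptions, a residual set of real $q\in C^\infty(\overline Q)$ satisfies $\mu_\beta(q)>\beta^{-\theta/2}$ for arbitrarily small $\beta$.*

*Proof.* The spectral radius is continuous on compact operators. So for each $n$, the set of $q$ that satisfy the inequality for some $\beta<1/n$ is open. It is dense by homogeneity and Theorem 4.2, since $k$ is arbitrary and we may take $|\lambda|\le\beta^\theta$. ∎

## 5. Eigenvalue analysis

### 5.1. Chains

We write $X=(x,t)$. Let $\Gamma(X,X')$ be the kernel of $\mathcal K^{-1}$, set to zero for $t\le t'$. Define

$$F=\sigma^2U^{-2}S^T,\qquad G=\mathcal K^{-1}-B_2FB_1 .$$

Thus $Gg$ is the optimally controlled response to a source $g$. We have $\|F\|\le\sigma/2$ and

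$$G\mathcal Kv=v\qquad\text{for }v\in Y\text{ with }\chi_1v=0.\tag{5.1}$$

Let $Q_m$ be the set of $X\in Q$ with $\operatorname{dist}(x,\Omega_1\cup\Omega_2)\ge1/m$. On $Q_m$, every derivative of $B_2u$ or $B_1^Tu$ is bounded by $C\|u\|$. So on $Q_m\times Q_m$ the kernel $G(X,X')$ is $\Gamma$ plus a smooth function, each of whose derivatives is $O(\sigma)$. Put

$$\rho(X)=\sup_{\|a\|\le1}\sigma^{1/2}|B_2U^{-1}a(X)|,\qquad\rho^*(X)=\sup_{\|b\|\le1}\sigma^{1/2}|B_1^TV^{-1}b(X)| .$$

Reversing time and exchanging the two regions exchanges $(G,\rho)$ with $(G^T,\rho^*)$.

An *$m$-chain* is a sequence $X_1,\dots,X_n\in Q_m$ with $1\le n\le m$ and $|X_i-X_{i+1}|\ge\Lambda^{-2}$.

**Proposition 5.1.** *Under the assumptions of Theorem 4.2 there are $m$ and $\delta>0$ such that, for all large $\sigma$, some $m$-chain satisfies*

$$\rho^*(X_1)\,|G(X_1,X_2)\cdots G(X_{n-1},X_n)|\,\rho(X_n)\ge\sigma^\delta .\tag{5.2}$$

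We first deduce Theorem 4.2. The proposition is proved in Sections 5.3–5.5.

### 5.2. From a chain to an eigenvalue

**Lemma 5.2.** *If an $n\times n$ matrix has $|M_{12}M_{23}\cdots M_{n1}|\ge R^n$, then for some $j\ge1$ it has a principal minor of order $j$ and modulus at least $c_nR^j$.*

*Proof.* Scale $M$ so that the largest geometric mean of the moduli of the entries along a cycle is $1$. It suffices to find a principal minor of modulus at least $c_n$. Let $d_i\ge1$ be the largest product of moduli along a path, possibly empty, that starts at $i$. Then $|M_{il}|d_l\le d_i$. After a diagonal similarity, which preserves principal minors and cycle products, all entries have modulus at most $1$.

If no $c_n$ exists, compactness gives a matrix whose principal minors all vanish and which has a cycle with nonzero product. A shortest such cycle has no further nonzero entry among its indices, since that would give a shorter one. Its product is therefore a principal minor up to sign, a contradiction. ∎

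**Lemma 5.3.** *For every $i$, the $l$-th singular value of $\chi_1(\mathcal K+q)^{-1}\chi_2$ is at most $C_il^{-i}$, uniformly for complex $q$ with $\|q\|_\infty\le3$.*

*Proof.* Put $R=(\mathcal K+q)^{-1}$. Choose cutoffs $\eta_1,\dots,\eta_n$ with $\eta_1=1$ on $\Omega_1$, $\eta_{j+1}=1$ near $\operatorname{supp}\eta_j$, and all $\eta_j=0$ on $\Omega_2$. Then

$$\chi_1R\chi_2=\pm\chi_1R[\Delta,\eta_1]R\cdots[\Delta,\eta_n]R\chi_2 .$$

Each $[\Delta,\eta_j]R$ maps $L^2(Q)$ boundedly into $H^{1/2}(Q)$, so its singular values are $O(l^{-1/(2d+2)})$. These exponents add in a product, and $n$ is arbitrary. ∎

*Proof of Theorem 4.2.* Put $\gamma=\delta/(2m)$, and define $h$ by $h^{3(k+d+1)}=\sigma^{-\gamma/2}$. Constants may now depend on $k$.

*Step 1: separating the points.* Choose real unit vectors $a,b$ that attain $\rho(X_n)$ and $\rho^*(X_1)$. Put $r=\sigma^{1/2}B_2U^{-1}a$ and $r^*=\sigma^{1/2}B_1^TV^{-1}b$. Let each $X_i$ vary in a cube of side $h$ in $\overline Q$ that contains its original position, and consider

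$$r^*(X_1)G(X_1,X_2)\cdots G(X_{n-1},X_n)r(X_n).\tag{5.3}$$

Each derivative of this function is $O(\sigma^{n+1})$. So it differs by at most $1$ from a Taylor polynomial whose degree does not depend on $\sigma$.

Choose subcubes of side $ch$, at distance at least $ch$ from each other and from $\partial Q$. By equivalence of norms on polynomials, (5.3) has modulus at least $c\sigma^\delta$ at some point of their product. We rename this point $(X_1,\dots,X_n)$.

*Step 2: a large minor.* For $\kappa\in[-1,1]$ put

$$\tilde F=F-\kappa\sigma U^{-1}(a\otimes b)V^{-1},\qquad\tilde G=\mathcal K^{-1}-B_2\tilde FB_1=G+\kappa\,r\otimes r^* .$$

Let $M_{il}=\tilde G(X_i,X_l)$. Each of $M_{12},\dots,M_{n1}$ is affine in $\kappa$. We can choose $\kappa$ so that each has modulus at least $c$ times the larger modulus of its two coefficients. Then $|M_{12}\cdots M_{n1}|\ge c\sigma^\delta$. By Lemma 5.2, after renumbering, there is $j\le m$ such that

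$$\Psi=\det[\tilde G(X_i,X_l)]_{i,l\le j}\qquad\text{satisfies}\qquad|\Psi|\ge c\sigma^{2j\gamma}.$$

*Step 3: the reaction term.* Define

$$f(q)=\det\big(I+\tilde F(\chi_1(\mathcal K+q)^{-1}\chi_2-S)\big).$$

By Lemma 5.3, $f$ is holomorphic for $\|q\|_\infty<3$. Let $f_j$ be its homogeneous part of degree $j$. If $q_1,\dots,q_j$ have disjoint compact supports in $\Omega_0\times(0,T)$, then

$$\partial_{w_1}\cdots\partial_{w_j}f\Big(\sum_iw_iq_i\Big)\Big|_{w=0}=\int\Psi(X_1,\dots,X_j)\prod_iq_i(X_i)\,dX_i .\tag{5.4}$$

To verify this, put $K=-B_2\tilde FB_1$ and $T_q=q-q\mathcal K^{-1}q+\cdots$. Then $\log f=\sum_{i\ge1}\frac{(-1)^{i-1}}i\operatorname{tr}(KT_q)^i$. The coefficient of $\prod_{i\in I}w_i$ in this series is $(-1)^{|I|-1}$ times a sum of integrals over the cyclic orderings of $I$. Each edge of a cycle carries $K$ or $\Gamma$, and at least one carries $K$. The cycles that carry only $\Gamma$ vanish by causality, so we may put $\tilde G=\Gamma+K$ on every edge. Exponentiation gives the cycle expansion of the determinant, which proves (5.4).

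At distance $ch$ from the diagonal, derivatives of $\Gamma$ of order $i$ are $O(h^{-d-2i})$. On the cubes of side $h^3$ centered at our points, $\Psi$ is therefore within $1$ of a polynomial of bounded degree. Such a polynomial is controlled by its integrals against products of rescaled bump functions times monomials. We obtain $q_i$ supported in these cubes, with $\|q_i\|_{C^k}\le1$, for which (5.4) has modulus at least

$$c\sigma^{2j\gamma}h^{3j(k+d+1)}\ge\sigma^{j\gamma}.$$

By polarization, some choice of signs in $q_\beta=\sum\pm q_i$ gives $|f_j(q_\beta)|\ge\sigma^{j\gamma}$.

The polynomial $\lambda\mapsto f_j(q_0+\lambda q_\beta)$ has degree $j$ and leading coefficient $f_j(q_\beta)$. Hence

$$|f_j(q)|\ge\sigma^{j\gamma/2}\tag{5.5}$$

holds for $q=q_\beta$, and for $q=q_0+\lambda q_\beta$ outside a set of $\lambda$ of measure at most $2m\sigma^{-\gamma/2}$.

*Step 4: a small zero.* Let $q$ be real with $\|q\|_\infty\le2$ and satisfy (5.5). Take $E=q$ in Section 4.1. Then $f(wq)=\det(I+Z_1-\kappa(a\otimes b)Z_2)$. The Cauchy–Schwarz inequality for Gram determinants and (4.1) give

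$$f(wq)^2\le2\,\mathsf D(w)\qquad(-1\le w\le1).\tag{5.6}$$

By Lemma 5.3 and $\det U^2\ge1$, there is $N=\sigma^{o(1)}$, with $N\ge2$ and independent of $q$, such that $|\mathsf D(w)|$ and $|f(wq)|$ are at most $e^N$ for $|w|\le1$.

Suppose that $\mathsf D$ has no zero in $|w|<R\le1$. Harnack's inequality for $N-\log|\mathsf D|$ gives $|\mathsf D|\le e$ for $|w|\le R/(2N)$. By (5.6), $|f(wq)|\le3$ on the real diameter of this disc. At points with $|w|\le R/(2N^2)$, the arc of the upper or lower half-disc has harmonic measure at most $C/N$. The two-constants theorem [13] thus gives $|f(wq)|\le C$ there.

Cauchy's estimate now yields $|f_j(q)|\le C(2N^2/R)^j$. With (5.5) we find $R\le\sigma^{-\gamma/2+o(1)}$, that is, $\mu_\beta(q)\ge\sigma^{\gamma/2-o(1)}$. The theorem follows with $\theta=\gamma/8$. ∎

### 5.3. Growth exponents of chains

Let $\psi(x)=\prod_j\sin\pi x_j$ and

$$W_m(X)=\psi(x)^{-1}\sup|G(X_1,X_2)\cdots G(X_{n-1},X_n)|\,\rho(X_n).$$

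The supremum is over $m$-chains with $X_1=X$, and is $0$ if there are none. Define $W_m^*$ in the same way from $G^T$ and $\rho^*$. By joining two chains, Proposition 5.1 follows if, for some fixed $x\in\Omega_0$, $m$ and $\delta'>0$,

$$W_m(x,t)W_m^*(x,t)\ge\sigma^{\delta'}\quad\text{for all large }\sigma\text{ and some }t=t(\sigma).\tag{5.7}$$

Let $\tilde\Omega_i$ be the union of the images of $\overline\Omega_i$, and let $D=\mathbb R^d\setminus(\tilde\Omega_1\cup\tilde\Omega_2)$. For $x_0\in D\cap\overline\Omega$ and $\tau_0<0$ define

$$\omega_m(x_0,\tau_0)=\liminf\Lambda^{-1}\log W_m(x,t),\qquad\omega=\sup_m\omega_m .$$

The lower limit is taken as $\sigma\to\infty$ and $\Omega\ni x\to x_0$, in one of two regimes:

* the *interior regime* $t\to T/2$, where $\omega$ does not depend on $\tau_0$;
* the *terminal regime* $\Lambda(t-T)\to\tau_0$.

We extend these functions to $D$ by even reflection. They are lower semicontinuous, and $\omega_m$ increases with $m$.

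**Lemma 5.4.** *In both regimes $\omega\ge-\frac12$. For $x_0\in\Omega_0$ with $d_0=\operatorname{dist}(x_0,\Omega_2)$,*

$$\omega(x_0,\tau_0)\ge\tfrac12-d_0/\ell .\tag{5.8}$$

*In the terminal regime with $\tau_0>-\ell^2/4$, also $\omega(x_0,\tau_0)\ge\frac12-d_0^2/(\ell^2+4\tau_0)$.*

*Proof.* We use chains of one point. For every real or complex $u\neq0$,

$$\rho(X)\ge\frac{|B_2u(X)|}{\sigma^{-1/2}\|u\|+\sigma^{1/2}\|Su\|}.\tag{5.9}$$

For $u=\chi_2$ and $t\ge T/4$ we have $B_2u\ge c\psi$, which gives $\omega\ge-\frac12$.

Fix $z\in\Omega_2$, and let $\chi$ be the indicator function of the ball about $z$ of radius $\Lambda^{-2}$. All images of $z$ are at distance at least $\ell$ from $\Omega_1$. Those other than $z$ are strictly farther from $x_0$ than $z$ is. Take

$$u(x',t')=\chi(x')\exp\big(i\nu_0(t'-t)-\Lambda^{3/2}(t'-t)^2\big),\qquad\nu_0=2\Lambda^2/\ell^2 .$$

This is the average of $\chi e^{i\nu(t'-t)}$ over a Gaussian $\nu$ with mean $\nu_0$ and variance $2\Lambda^{3/2}$. Up to a uniform error $O(e^{-c\Lambda^{3/2}})$, the state $B_2u$ is the average of $e^{i\nu(t'-t)}(i\nu-\Delta)^{-1}\chi$ over $|\nu-\nu_0|\le\Lambda^{3/2}$.

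The resolvent kernel is an alternating sum over images of the free kernel. At distance $s\ge c$ the free kernel is

$$c_d\,\kappa^{(d-3)/2}s^{(1-d)/2}e^{-\kappa s}(1+O(1/\Lambda)),\qquad\kappa=\sqrt{i\nu}=(1+i)\Lambda/\ell+O(|\nu-\nu_0|/\Lambda).$$

Hence $\|Su\|\le\sigma^{-1+o(1)}$. The average of $e^{C|\nu-\nu_0|/\Lambda}-1$ tends to zero, so averaging causes no cancellation at $X$. Thus $|B_2u(X)|=\sigma^{-|x_0-z|/\ell+o(1)}$. Now use (5.9) and let $|x_0-z|\to d_0$.

For the last claim, let $u$ equal $\chi$ on a time interval of length $\Lambda^{-3}$ starting at $T-\ell^2/(4\Lambda)$, and zero otherwise. The image formula for $\Gamma$ gives $\|Su\|\le\sigma^{-1+o(1)}$ and $B_2u(X)=\sigma^{-|x_0-z|^2/(\ell^2+4\tau_0)+o(1)}$. ∎

**Lemma 5.5.** *In either regime, let a $C^2$ function $\phi$ touch $\omega$ from below at $P=(x_0,\tau_0)$. Put $a=\nabla_x\phi(P)$. For every $b\in\mathbb R^d\setminus\{0\}$ with $|b|^2=|a|^2-\partial_\tau\phi(P)$,*

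$$(\partial_\tau-2a\cdot\nabla_x)^2\phi(P)+4(b\cdot\nabla_x)^2\phi(P)\le0.\tag{5.10}$$

*Proof.* Suppose the left side is positive. By reflection we may assume $x_0\in\overline\Omega$. Put $\zeta=a+ib$, and let $(\xi,\tau)$ denote displacement from $P$. For a complex symmetric matrix $H$, set

$$\Phi=\zeta\cdot\xi+(\zeta\cdot\zeta)\tau+\tfrac12H(I-2\tau H)^{-1}(\xi+2\tau\zeta)\cdot(\xi+2\tau\zeta).$$

Direct calculation shows that $v_\zeta=\det(I-2\tau H)^{-1/2}e^{\Lambda\Phi}$ solves $\Lambda\partial_\tau v=\Delta_\xi v$ for small $\tau$. The linear part of $\operatorname{Re}\Phi$ is that of $\phi$.

To choose $H$, write $\xi+2\tau\zeta=(s_1+is_2)b/|b|+\xi'$ with real $\xi'\perp b$. Then $(s_1,s_2,\xi')$ are real coordinates. As $H$ varies, the quadratic part of $\operatorname{Re}\Phi$ ranges over all real quadratic forms that are harmonic in $(s_1,s_2)$. Our supposition says that $(\partial_{s_1}^2+\partial_{s_2}^2)\phi(P)>0$. We may therefore make this quadratic part equal to that of $\phi$ minus a positive definite form. For each small $r$ there is then $\varepsilon>0$ with

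$$\operatorname{Re}\Phi(\xi,\tau)\le\phi(P+(\xi,\tau))-\phi(P)-4\varepsilon\qquad\text{for }r/2\le|(\xi,\tau)|\le r.\tag{5.11}$$

Take $r$ so small that the closed ball of radius $2r$ about $P$ lies in $D\times(-\infty,0)$ and $\phi\le\omega$ on it. We also require that no other image of $x_0$ is within $2r$ of $x_0$. By compactness, $\omega_m>\phi-\varepsilon$ on this ball for some $m$.

Consider any sequence $(\sigma,X)$ that tends to $P$ in the given regime. Let

$$\Pi(\xi)=\prod_{j:\,x_{0,j}\in\{0,1\}}\big(\xi_j+2(x_j-x_{0,j})\big).$$

The solution $\Pi(\Lambda^{-1}\partial_\zeta)v_\zeta$ equals $\Pi(\xi)v_\zeta$ at $\tau=0$. Multiply it by a cutoff that is $1$ for $|(\xi,\tau)|\le r/2$ and $0$ beyond $r$. Substitute $\xi=x'-x$ and $\tau=\Lambda(t'-t)$, and form the alternating sum over images. This defines $v\in Y$ with $\chi_1v=0$. The factor $\Pi$ vanishes at the other nearby images of $x$, so

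$$|v(X)|=|\Pi(0)|\ge c\psi(x).$$

The function $\mathcal Kv$ vanishes on the faces of the cube. Integrate from the faces that are closer to $x'$ than $1/\Lambda$. This bounds $|\mathcal Kv(X')|$ by $C\Lambda^d\psi(x')$ times the largest spatial derivative of $\mathcal Kv$ of order at most $d$ within distance $\sqrt d/\Lambda$. So wherever $\mathcal Kv(X')\ne0$,

$$|\mathcal Kv(X')|\le\Lambda^C\psi(x')\sigma^{\operatorname{Re}\Phi(\xi,\tau)}$$

for some $(\xi,\tau)$ in the shell (5.11), with $\tau=\Lambda(t'-t)$ and $x+\xi$ within $\sqrt d/\Lambda$ of an image of $x'$.

For large $\sigma$, all such points satisfy $|X'-X|\ge\Lambda^{-2}$. Otherwise $\tau$ would tend to $0$ and $x_0+\xi$ to an image of $x_0$, contrary to the choice of $r$. They also satisfy $W_m(X')\ge\sigma^{\phi(P+(\xi,\tau))-2\varepsilon}$, since a convergent subsequence of exceptions would contradict $\omega_m>\phi-\varepsilon$. Hence

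$$|\mathcal Kv(X')|\le\psi(x')W_m(X')\,\sigma^{-\phi(P)-\varepsilon}.$$

Prefixing $X$ to a chain shows that $|G(X,X')|\psi(x')W_m(X')\le\psi(x)W_{m+1}(X)$. By (5.1),

$$c\psi(x)\le\int_Q|G(X,X')||\mathcal Kv(X')|\,dX'\le T\psi(x)W_{m+1}(X)\,\sigma^{-\phi(P)-\varepsilon}.$$

Thus $\omega(P)\ge\phi(P)+\varepsilon$, a contradiction. ∎

### 5.4. The interior regime

We show that (5.7) holds unless the gap has a slab component of width $\ell$. In this subsection $p=d+2$. We use the following facts about the $p$-Laplacian $\Delta_p$.

* A bounded lower semicontinuous function is $p$-superharmonic if $\Delta_p\phi\le0$ wherever a $C^2$ function $\phi$ touches it from below with $\nabla\phi\ne0$ [7].
* A bounded $p$-superharmonic function is a weak supersolution in $W^{1,p}_{\rm loc}$, and is continuous when $p>d$ [9].
* A $p$-harmonic function is $C^1$, and is smooth where its gradient is nonzero [9].

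Let $u=\min(\omega,\frac12)$, and define $u^*$ in the same way from $W_m^*$. Suppose $\phi(x)$ touches $u$ from below with $\nabla\phi\ne0$. Then $u<\frac12$ at that point, so $\phi$ touches $\omega$. With $\nu=\nabla\phi/|\nabla\phi|$, Lemma 5.5 gives

$$D^2\phi(\nu,\nu)+D^2\phi(e,e)\le0\qquad\text{for every unit vector }e.\tag{5.12}$$

Summing over the coordinate vectors gives $\Delta_p\phi\le0$. So $u$, and likewise $u^*$, is a continuous weak supersolution in $D$.

By continuity, (5.8) extends to the reflecting planes. Hence $u\to\frac12$ at $\tilde\Omega_2$ and $u^*\to\frac12$ at $\tilde\Omega_1$, while both are at least $-\frac12$. For $\varepsilon>0$, the function $(-u^*-u-\varepsilon)_+$ therefore has compact support in $D/2\mathbb Z^d$. Testing the two weak inequalities with it shows that its gradient vanishes, so it is zero. Thus $u+u^*\ge0$.

If $u+u^*>0$ somewhere, then by continuity and symmetry this happens at a point of $\Omega_0$. Then (5.7) holds with $t=T/2$.

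Otherwise $u=-u^*$ is $p$-harmonic. Where $\nabla u\ne0$, both $u$ and $-u$ satisfy (5.12), so equality holds. Taking first $e=\nu$ and then arbitrary $e$ gives $D^2u=0$. Since $\nabla u$ is continuous, $u$ is affine on each component of $D$. Its boundary values are $\frac12$ on $\tilde\Omega_2$ and $-\frac12$ on $\tilde\Omega_1$.

Let $\Sigma$ be the component that contains the interior of a shortest segment from $\overline\Omega_2$ to $\overline\Omega_1$. On $\Sigma$, $u$ equals a nonconstant affine function $u_0$, with $|u_0|<\frac12$ inside and $|u_0|=\frac12$ on $\partial\Sigma$. Therefore $\Sigma=\{|u_0|<\frac12\}$, and its width is $\ell$.

If $\nabla u_0$ is not parallel to the $j$-th axis, then $\Sigma$ meets the plane $x_j=0$. Since $u$ is even about this plane, $\partial_ju_0=0$. So $\nabla u_0$ is parallel to one axis, and $\Sigma$ meets no reflecting plane normal to that axis. After a symmetry of the cube,

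$$\Sigma=\{\alpha<x_1<\alpha+\ell\},\qquad u_0=\tfrac12-(x_1-\alpha)/\ell,\tag{5.13}$$

with the left face in $\tilde\Omega_2$ and the right face in $\tilde\Omega_1$. In particular, $\Sigma\cap\Omega$ is a slab component of the gap.

### 5.5. The terminal regime

It remains to treat (5.13). By assumption $\Omega_1$ is then a finite union of boxes. Its closure contains the right face of $\Sigma\cap\Omega$, so up to a null set it contains a layer $\{x\in\Omega:0<x_1-\alpha-\ell<c\}$.

Let $\omega$ now be the exponent in the terminal regime, on the connected set $O=(\Sigma\cap\Omega)\times(-\infty,0)$. Lemma 5.4 gives $\omega\ge u_0$, with strict inequality where $\ell(x_1-\alpha)<\ell^2+4\tau$. We claim that

$$\omega>u_0\quad\text{throughout }O.\tag{5.14}$$

We use Hopf's barrier. If (5.14) fails, there is a closed ball in $O$, with center $P_0$ and radius $R$, on which $\omega>u_0$ except at one boundary point $P_1$. Put $g=e^{-M|P-P_0|^2}-e^{-MR^2}$. The operator

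$$\mathcal L=(\partial_\tau-2\nabla u_0\cdot\nabla_x)^2+\tfrac4d|\nabla u_0|^2\Delta_x$$

is elliptic. So for large $M$ we have $\mathcal Lg>0$ on a small closed ball about $P_1$.

For small $\varepsilon>0$, the function $\omega-u_0-\varepsilon g$ is positive on the boundary of this small ball and zero at $P_1$. Hence $u_0+\varepsilon g$, plus a constant, touches $\omega$ from below at an interior point. Averaging (5.10) over $b$ along the coordinate axes gives $\varepsilon\mathcal Lg+O(\varepsilon^2)\le0$ there. This contradiction proves (5.14).

Now fix

$$x=(\alpha+\ell/2,\tfrac12,\dots,\tfrac12),\qquad t=T-\ell^2/\Lambda .$$

Since $u_0(x)=0$, (5.14) gives $m$ and $\delta'>0$ with $W_m(X)\ge\sigma^{2\delta'}$ for large $\sigma$.

For the adjoint factor we use $d\ge2$. Choose an odd integer $n$ with $\pi n=\Lambda/\ell+O(1)$, and put $t_1=t+\ell^2/(4\Lambda)<T$. Let

$$v(x',t')=\sin(\pi nx_2')\prod_{j\ge3}\sin(\pi x_j')$$

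for $0<x_1'-\alpha-\ell<\Lambda^{-2}$ and $0<t_1-t'<\Lambda^{-3}$, and let $v=0$ elsewhere.

The backward evolution separates. After a time $s$, at distance $r$ from the layer, its exponential factor is $\exp(-\pi^2n^2s-r^2/(4s))$. This is at most $e^{-\pi nr}$, with equality at $s=r/(2\pi n)$.

Every point of $\Omega_2$ has $r\ge\ell-\Lambda^{-2}$, so $\|S^Tv\|\le\sigma^{-1+o(1)}$. At $X$ we have $r=\ell/2$ and $s=\ell^2/(4\Lambda)$, and all the sines have modulus $1$. So $|B_1^Tv(X)|=\sigma^{-1/2+o(1)}$. The adjoint form of (5.9) gives

$$W_m^*(X)\ge\rho^*(X)\ge\sigma^{-o(1)}.$$

Thus (5.7) holds in this case too. This completes the proof of Proposition 5.1 and of Theorem 4.2. ∎

## 6. Conclusions

For tracking control of the heat equation on the cube, the accuracy needed from an approximate evolution in the preconditioner (2.2) depends on the position of the two regions. Nested regions allow a fixed accuracy for all $\beta$, in agreement with the experience reported in [16]. For the separated regions of Theorem 4.2, errors must be bounded by a power of $\beta$ to guarantee a clustered spectrum, even when they are smooth and act pointwise. In the plane this is an effect of time dependence, as Theorem 3.1 shows.

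The results concern spectra and condition numbers before discretization. They do not give Krylov iteration counts or describe a particular multigrid cycle. The exponent $\theta$ is not explicit. We have not decided whether time-independent reaction terms can cause the same failure, and we have not treated final-time observation.
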